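# A SHARP CONDITION FOR NORM-INDEPENDENT CONVERGENCE OF A SELF-ADAPTIVE INERTIAL VISCOSITY METHOD ON AFFINE SPLIT EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial viscosity method of Uzor, Alakoya, and Mewomo uses a step size that does not involve the norm of the linear operator $G$. We determine when its convergence is also independent of that norm. We treat affine problems $Gx=y$, where $G$ has closed range, the contraction is constant, and the data $v$ satisfy $\|(G^*G)^k(v-x^*)\|^{1/k}=O(m(k))$ for an unbounded nondecreasing doubling function $m$. For nonincreasing viscosity weights $\psi_n$, bounded resolvent parameters, and a continuous inertial rule, we give a necessary and sufficient condition for convergence that is uniform in $\|G\|$. The same condition decides convergence for closed unbounded $G$. For $\psi_n\asymp n^{-\alpha}$, $0<\alpha\le1$, it reads $m(k)=o((k/\log k)^\alpha)$. For analytic data, it reads $\sum_{N\le n\le N\log N}\psi_n\to0$. If $m(k)\asymp k^\theta$ and $\psi_n\asymp n^{-\alpha}$ with $0<\theta<\alpha\le1$, the worst-case distance to the solution set over a sufficiently large ball of data has exact order $n^{\theta-\alpha}(\log n)^\theta$.

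**Keywords.** Adaptive step size; Inertial technique; Lower bound; Split equilibrium problem; Viscosity method.

**2020 Mathematics Subject Classification.** 47J25, 65J10, 90C25.

## 1. INTRODUCTION

Let $C_1$ and $C_2$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$. For a bifunction $F_i:C_i\times C_i\to\mathbb R$, write $EP(F_i)=\{p\in C_i:F_i(p,q)\ge0\ \forall q\in C_i\}$. Given a linear operator $G$ from $H_1$ to $H_2$, the split equilibrium problem (SEP) asks for $x\in EP(F_1)$ with $Gx\in EP(F_2)$.

In 2023, Uzor, Alakoya, and Mewomo [1] sought a solution of the SEP that is also a zero of a monotone sum $Q+V$ and a common fixed point of multivalued demicontractive mappings $S_i$. Their method is

$$
\begin{cases}
l_n=x_n+\nu_n(x_n-x_{n-1}),\\[2pt]
g_n=T^{F_1}_{r_n}\big(l_n+\gamma_nG^*(T^{F_2}_{s_n}-I)Gl_n\big),\qquad
\gamma_n=\dfrac{\phi_n\|(T^{F_2}_{s_n}-I)Gl_n\|^2}{\|G^*(T^{F_2}_{s_n}-I)Gl_n\|^2},\\[6pt]
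x_{n+1}=\psi_n\eta f(l_n)+(I-\psi_nD)(I+\lambda_nQ)^{-1}(I-\lambda_nV)t_n.
\end{cases}\tag{1.1}
$$

Here $T^F_r$ is the resolvent of $F$, the point $t_n$ is a convex combination of $g_n$ and points of the sets $S_ig_n$, $f$ is a contraction, and $D$ is strongly positive. The step size goes back to Polyak [2] and, for split problems, to López et al. [3]. For bounded $G$, Theorem 4.1 of [1] gives strong convergence with any weights such that $\psi_n\to0$ and $\sum\psi_n=\infty$.

Since $\|G\|$ does not occur in (1.1), one may hope to improve that theorem so that the convergence is uniform in $\|G\|$, or so that $G$ may be unbounded. This matters when $G$ discretizes a differential operator, because the data then stay smooth while $\|G\|\to\infty$.

The closest results are the following. Caruso and Michelangeli [4], [5, Theorem 3.1] proved that the conjugate gradient method converges for an unbounded nonnegative self-adjoint operator $A$ if the datum $v\in\operatorname{ran}A$ is quasi-analytic, that is, $\sum_k\|A^kv\|^{-1/k}=\infty$. Sulaver [6] studied split viscosity iterations with prescribed vanishing steps, and showed that $\psi_n/\gamma_n\to0$ is sufficient while a positive limit is not. He et al. [7] obtained tight lower bounds for the Polyak step from planar quadratics on which that step stays constant. These results do not say how small the steps generated by (1.1) can become for smooth data, or for how long.

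In this work, we settle this for affine problems, under Conditions A–C of Section 3. Smoothness is measured by the growth $m(k)$ of $\|(G^*G)^k(v-x^*)\|^{1/k}$. Let $N^+$ be the first time at which

$$\sum_{N\le n<N^+}\frac1{m\big(n+\lceil N\log m(N)\rceil\big)}\ge1 .$$

Our results are as follows:

(i) the convergence is uniform in $\|G\|$ if and only if $\sum_{N\le n<N^+}\psi_n\to0$, and the same condition decides convergence for unbounded $G$;

(ii) for $\psi_n\asymp1/n$, the threshold is $m(k)=o(k/\log k)$, so even analytic data are not smooth enough;

(iii) for Gevrey data and power weights, the upper and lower error bounds agree up to constants.

The affine problems with bounded $G$ satisfy the hypotheses of [1]. Hence the lower bounds also limit any improvement of the general theorem proved there.

Section 2 collects the tools, and Section 3 states the setting and the algorithm. Section 4 proves the upper and lower bounds. Section 5 gives examples, and Section 6 concludes.

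## 2. PRELIMINARIES

If $G$ is closed and densely defined, then $A=G^*G$ is nonnegative and self-adjoint, and $\ker A=\ker G$; see [8]. We denote by $G_0$ the operator $d/ds$ in $L^2(0,\pi)$ with domain $H_0^1(0,\pi)$. Then $G_0^*G_0$ has eigenvalues $j^2$ and orthonormal eigenfunctions $\sqrt{2/\pi}\,\sin js$, $j\ge1$.

A *gauge* is an unbounded nondecreasing function $m:[1,\infty)\to[e,\infty)$ such that $m(2t)\le2^hm(t)$ for some $h\ge1$ and all $t$. It follows that

$$m(t)\le(2t/s)^h\,m(s),\qquad1\le s\le t.\tag{2.1}$$

For $N\ge1$, put $L_N=\lceil N\log m(N)\rceil\ge N$. Let $N^+$ be the least integer greater than $N$ with $\sum_{N\le n<N^+}1/m(n+L_N)\ge1$, and let $N^+=\infty$ if there is none. In both cases,

$$\sum_{N\le n<N^+}\frac1{m(n+L_N)}\le2,\qquad N^+-N\ge m(L_N).\tag{2.2}$$

We write $a_n\asymp b_n$ if $a_n/b_n$ stays between two positive constants for large $n$.

**Lemma 2.1.** [9, Theorem 326] *If $a_i\ge0$, then $\sum_{n\ge1}\big(\frac1n\sum_{i=1}^na_i\big)^2\le4\sum_{n\ge1}a_n^2$.*

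**Lemma 2.2.** [10] *Let $a_n\ge0$ and $a_{n+1}\le(1-\sigma_n)a_n+\sigma_nb_n+c_n$. If $\sigma_n\in[0,1]$, $\sum\sigma_n=\infty$, $\limsup b_n\le0$, $c_n\ge0$, and $\sum c_n<\infty$, then $a_n\to0$.*

**Lemma 2.3.** [11] *Every continuous self-map of a countable product of compact intervals, with the product topology, has a fixed point.*

## 3. THE ALGORITHM

Fix a gauge $m$ and a number $R\ge1$.

**Condition A**

$(A_1)$ $G$ is closed and densely defined, and the spectrum of $A=G^*G$ lies in $\{0\}\cup[1,\infty)$.

$(A_2)$ $C_i=H_i$, $F_1=0$, and $F_2(p,q)=\beta\langle p-y,q-p\rangle$, where $y\in\operatorname{ran}G$ and $\beta\ge1/R$. Also $Q=V=0$, $S_ix=\{x\}$, $D=I$, $\eta=1$, and $f\equiv u$. Thus the solution set is $\Upsilon=\{x:Gx=y\}$, and the expected limit is $x^*=P_\Upsilon u$.

$(A_3)$ For $v\in\{x_0,x_1,u\}$, we have $\|v-x^*\|\le R$ and $\|A^k(v-x^*)\|\le(R\,m(k))^k$ for all $k\ge1$.

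We denote this class of problems, including their starting points, by $\mathcal P(m,R)$.

**Condition B**

$(B_1)$ $\psi_n\in(0,1)$, $\psi_n\to0$, and $\sum\psi_n=\infty$.

$(B_2)$ $0<a\le\phi_n\le b<2$, $\inf s_n>0$, $\nu>0$, and $0<\varepsilon_n=o(\psi_n)$.

**Condition C**

$(C_1)$ $\{\psi_n\}$ is nonincreasing and $\{s_n\}$ is bounded.

$(C_2)$ In Step 1 below, $\nu_n=\chi_n(\|x_n-x_{n-1}\|)$ for given continuous functions $\chi_n$.

Since $(I-T_s^{F_2})p=\frac{\beta s}{1+\beta s}(p-y)$, method (1.1) takes the following form.

---

**Algorithm 3.1.** Method (1.1) under Condition A

**Step 0.** Take $x_0,x_1$ and put $n=1$.

**Step 1.** Choose $\nu_n\in[0,\nu]$ with $\nu_n\|x_n-x_{n-1}\|\le\varepsilon_n$, and put $l_n=x_n+\nu_n(x_n-x_{n-1})$.

**Step 2.** Put $g_n=l_n-\tau_nG^*(Gl_n-y)$, where $\tau_n=0$ if $Gl_n=y$, and otherwise

$$\tau_n=\omega_n\frac{\|Gl_n-y\|^2}{\|G^*(Gl_n-y)\|^2},\qquad\omega_n=\frac{\phi_n\beta s_n}{1+\beta s_n}.$$

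**Step 3.** Put $x_{n+1}=\psi_nu+(1-\psi_n)g_n$, increase $n$ by one, and go to Step 1.

---

**Remark 3.1.** (i) The iterates do not change when $G$ and $y$ are multiplied by the same positive number. So $(A_1)$ amounts to assuming that $G$ has closed range and fixing a scale. It puts no bound on $\|G\|$.

(ii) Condition B is taken from [1]. Condition C is needed only for the lower bounds. It allows both $\nu_n=0$ and the largest admissible $\nu_n$.

Translating, we assume from now on that $x^*=0$ and $y=0$. Then $\Upsilon=\ker A$ and $u\perp\Upsilon$. Put

$$d(x)=\operatorname{dist}(x,\Upsilon),\qquad q_n=\langle Al_n,l_n\rangle,\qquad\Delta_N=\sum_{N\le n<N^+}\psi_n .$$

Let $\mathcal E_n(R)$ be the supremum of $d(x_n)$ over the problems in $\mathcal P(m,R)$ with *bounded* $G$. The letters $c$ and $C$ denote positive constants that depend only on $m$, $R$, and the control parameters. Note that $c\le\omega_n\le b$.

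**Lemma 3.1.** *Under Conditions A and B, Algorithm 3.1 is well defined, $\tau_n\le2$, and*

$$d(l_n)\le d(x_n)+C\psi_n,\qquad d(x_{n+1})\le e^{-c\tau_n}d(l_n)+C\psi_n.\tag{3.1}$$

*Moreover, $\|x_n\|\le C$, and $P_\Upsilon x_n\to0$ uniformly on $\mathcal P(m,R)$.*

*Proof.* By induction, all iterates lie in $\bigcap_k\operatorname{dom}A^k$. By $(A_1)$,

$$\|Al_n\|^2\ge q_n=\|Gl_n\|^2\ge d(l_n)^2.$$

Hence $\tau_n$ is defined and is at most $2$. Also,

$$d(g_n)^2=d(l_n)^2-(2-\omega_n)\tau_nq_n\le e^{-(2-b)\tau_n}d(l_n)^2.$$

Together with $\|l_n-x_n\|\le\varepsilon_n\le C\psi_n$, this gives (3.1). Since $P_\Upsilon g_n=P_\Upsilon l_n$, we have

$$\|x_{n+1}\|\le(1-\psi_n)\|x_n\|+C\psi_n,\qquad\|P_\Upsilon x_{n+1}\|\le(1-\psi_n)\|P_\Upsilon x_n\|+\varepsilon_n.$$

These recursions do not depend on the problem. The first gives boundedness, and Lemma 2.2 applies to the second. □

## 4. THE CONVERGENCE ANALYSIS

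We begin with two lemmas for the upper bound, which use only Conditions A and B.

**Lemma 4.1.** *For integers $k\ge n\ge1$ and any $\Lambda\ge1$, we have $\|Al_n\|^2\le\Lambda q_n+T^2$, where*

$$T=3(1+2\nu)^n\Lambda\Big(\frac{R\,m(k)}{\Lambda}\Big)^k\prod_{i=1}^{n-1}\max\{1,\tau_i\Lambda\}.$$

*This remains true if the $\tau_i$ in Step 2 are replaced by arbitrary nonnegative numbers.*

*Proof.* Regard the $\tau_i$ and $\nu_i$ as fixed numbers. Then $l_n=p_1(A)x_0+p_2(A)x_1+p_3(A)u$ for polynomials $p_1,p_2,p_3$. Step 1 costs a factor of at most $1+2\nu$, Step 2 costs $|1-\tau_i\lambda|\le\max\{1,\tau_i\lambda\}$, and Step 3 is a convex combination. By induction,

$$|p_1(\lambda)|+|p_2(\lambda)|+|p_3(\lambda)|\le(1+2\nu)^n\prod_{i<n}\max\{1,\tau_i\lambda\},\qquad\lambda\ge0.$$

For $\lambda>\Lambda$, it follows that

$$\lambda|p_j(\lambda)|\le(1+2\nu)^n\Lambda\,(\lambda/\Lambda)^k\prod_{i<n}\max\{1,\tau_i\Lambda\}.$$

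Let $E$ be the spectral projection of $A$ for $(\Lambda,\infty)$. By $(A_3)$, $\|EAl_n\|\le T$. Finally, $\|(I-E)Al_n\|^2\le\Lambda q_n$. □

**Lemma 4.2.** *If $N^+<\infty$, then $d(x_n)\le d(x_N)+C\Delta_N$ for $N\le n\le N^+$, and*

$$d(x_{N^+})\le e^{-c}\,d(x_N)+C\Delta_N+e^{-N}.\tag{4.1}$$

*Proof.* The first assertion follows from (3.1). So does (4.1) if $d(l_n)<e^{-N}$ for some $n\in J=[N,N^+)$. Assume therefore that $q_n\ge d(l_n)^2\ge e^{-2N}$ on $J$. By (3.1), it suffices to prove that $\sum_{n\in J}\tau_n\ge c$.

For $n\in J$ and a constant $M\ge1$, put

$$k=n+L_N,\qquad\Lambda_n=M\,m(k),\qquad\Pi_n=\prod_{N\le i<n}\max\{1,\tau_i\Lambda_n\}.$$

Since $\tau_i\le2$ for $i<N$, the quantity $T$ in Lemma 4.1 satisfies

$$T\le3(1+2\nu)^n(2\Lambda_n)^N(R/M)^k\,\Pi_n.$$

We have $M^N\le M^{k/2}$ because $k\ge2N$. By (2.1) and $N\log m(N)\le k$,

$$m(k)^N\le(2k/N)^{hN}m(N)^N\le e^{(2h+1)k}.$$

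Thus $T\le(C/\sqrt M)^k\Pi_n$, with $C$ independent of $M$. Fix $M$ so large that $T\le e^{-2k}\Pi_n$.

If $\Pi_n\le e^k$, then $T^2\le q_n$. Hence $\|Al_n\|^2\le2\Lambda_nq_n$, and so $1/\Lambda_n\le C\tau_n$.

If $\Pi_n>e^k$, then $n>N$. From $\log\max\{1,t\}\le\sqrt t$, we obtain $n-N<\sqrt{\Lambda_n}\sum_{N\le i<n}\sqrt{\tau_i}$, that is,

$$\frac1{\Lambda_n}<\Big(\frac1{n-N}\sum_{N\le i<n}\sqrt{\tau_i}\Big)^2 .$$

Summing both cases and using Lemma 2.1 gives

$$\frac1M\le\sum_{n\in J}\frac1{\Lambda_n}\le(C+4)\sum_{n\in J}\tau_n.\qquad\square$$

We turn to the lower bound. In the next two lemmas, we assume Conditions B and C and take $G=G_0$, $y=0$, and $\beta=1/(3\sup s_n)$. Then $\underline\omega\le\omega_n\le1/2$ for some $\underline\omega>0$. The first lemma shows that a suitable starting point forces the adaptive step to stay below a prescribed schedule.

**Lemma 4.3.** *There exist constants $Z,\Gamma,R_0\ge1$ and a power $K\ge4$ of $4$, depending only on the control parameters, with the following property.*

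*Let $\{\mu(n)\}$ be an unbounded nondecreasing sequence of powers of $K$ with $\mu(1)=K$ and $\psi_n\mu(n)\le K$. Let $\mu_1<\mu_2<\cdots$ be its distinct values, let $n_i$ be the first index with $\mu(n_i)=\mu_i$, and put*

$$\mu_0=1,\qquad e_i=\sqrt{2/\pi}\,\sin(\sqrt{\mu_i}\,s),\qquad\sigma_i=\sum_{1\le n<n_i}\log\frac{\mu_i}{\mu(n)}.$$

*Then there are numbers $w_i>0$, with $w_0=1$ and*

$$\sqrt{\mu_i}\,w_i\le Ze^{-\sigma_i/2},\qquad i\ge1,\tag{4.2}$$

*such that Algorithm 3.1 with $u=R_0e_0$ and $x_0=x_1=R_0\sum_iw_ie_i$ satisfies, for all $n\ge1$,*

$$\tau_n\le\frac{1+\Gamma}{\mu(n)}\le\frac12,\qquad\langle x_{n+1},e_0\rangle\ge(1-\psi_n)(1-\tau_n)\langle x_n,e_0\rangle+\frac{R_0\psi_n}2.\tag{4.3}$$

*Proof.* Put $\kappa=1-\psi_1$, $B=12/\kappa$, and $Z=2B$. Choose $\zeta\in(0,1)$ with $B\zeta(B\zeta+Z)\le\underline\omega/2$, and put

$$\Gamma=\frac{BZ}\zeta,\qquad\bar\nu=\frac1{2+4\Gamma/\kappa},\qquad B_0=\frac{4(6+2Z)}\kappa .$$

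Take $K\ge\max\{2(1+\Gamma),B_0^2\}$ so large that $\delta=(1+2Z^2B_0^2)/K$ satisfies $(1+\Gamma)\delta\le\underline\omega/2$. We construct the trajectory divided by $R_0$. The value of $R_0$ is specified in Step 4 in terms of the constants above.

*Step 1: a family of trial trajectories.* Take arbitrary $z_n\in[\zeta,Z]$ and $\nu_n\in[0,\bar\nu]$, $n\ge1$. Writing superscripts for coordinates with respect to $\{e_i\}$, consider

$$x_0^i=x_1^i=w_i,\qquad l_n^i=x_n^i+\nu_n(x_n^i-x_{n-1}^i),\qquad x_{n+1}^i=\psi_n\mathbf 1_{\{i=0\}}+(1-\psi_n)(1-\tau_n\mu_i)l_n^i .$$

For $i\ge1$, the $i$th coordinate is proportional to $w_i$, so its ratios at different times do not depend on $w_i$.

We define $\tau_n$ and $w_i$ recursively. Given $n$, let $j$ be determined by $\mu(n)=\mu_j$, and set

$$\rho_n=\Big(\sum_{i<j}\mu_i(l_n^i)^2\Big)^{1/2},\qquad\xi_n=\frac{\sqrt{\mu_j}\,|l_n^j|}{\rho_n},\qquad\tau_n=\frac1{\mu_j}\Big(1+\frac{z_{n+1}}{\xi_n}\Big).$$

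When $n=n_j$, we first choose $w_j>0$ so that $\xi_n=z_n$. We claim that this is well defined and that, for all $i$,

$$x_n^i\ne0,\qquad\tfrac12\le l_n^i/x_n^i\le2,\qquad x_n^0\ge\psi_n,\qquad z_n/B\le\xi_n\le Bz_n.\tag{4.4}$$

This holds for $n=1$. Suppose that it holds for $n$. Then $1+1/\Gamma\le\tau_n\mu_j\le1+\Gamma$. Consequently,

$$\tau_n\mu_i\le\tfrac12\quad(i<j),\qquad|1-\tau_n\mu_i|\ge\frac{\mu_i}{2\mu_j}\quad(i>j).$$

In particular, $|1-\tau_n\mu_i|\ge1/\Gamma$ for every $i$, and so $|x_{n+1}^i|\ge\kappa|x_n^i|/(2\Gamma)$. This includes $i=0$, where all terms are positive. Therefore

$$|l_{n+1}^i/x_{n+1}^i-1|\le\bar\nu(1+2\Gamma/\kappa)=\tfrac12 .$$

Also, $x_{n+1}^0\ge\psi_n\ge\psi_{n+1}$. Using $\psi_n\le2l_n^0$ and the identity $\sqrt{\mu_j}\,|x_{n+1}^j|=(1-\psi_n)z_{n+1}\rho_n$, we get

$$\frac\kappa4\le\frac{|l_{n+1}^i|}{|l_n^i|}\le6\quad(i<j),\qquad\frac\kappa2\le\frac{\sqrt{\mu_j}\,|l_{n+1}^j|}{z_{n+1}\rho_n}\le2.\tag{4.5}$$

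If $\mu(n+1)=\mu_j$, then (4.5) gives $\kappa/12\le\xi_{n+1}/z_{n+1}\le8/\kappa$. Otherwise, $w_{j+1}$ can be chosen so that $\xi_{n+1}=z_{n+1}$. This proves (4.4). In both cases, (4.5) gives $\rho_{n+1}\le(6+2Z)\rho_n$.

*Step 2: the coordinates $i>j$ are small.* For $n\le n_i$, put $r_n^i=\sqrt{\mu_i}\,|l_n^i|/\rho_n$, so that $r^i_{n_i}\le Z$. For $n<n_i$, Step 1 gives $|l_{n+1}^i|\ge\kappa\mu_i|l_n^i|/(4\mu(n))$. Hence

$$r_n^i\le\frac{B_0\mu(n)}{\mu_i}\,r_{n+1}^i\le\Big(\frac{\mu(n)}{\mu_i}\Big)^{1/2}r_{n+1}^i .$$

Iterating from $n=1$, where $\rho_1=1$, proves (4.2). Iterating from any $n<n_i$ gives $r_n^i\le ZB_0\mu(n)/\mu_i$. Thus

$$\sum_{i>j}\mu_i^2(l_n^i)^2\le\frac{2Z^2B_0^2}K\,\mu_j\rho_n^2,\qquad\sum_{i<j}\mu_i^2(l_n^i)^2\le\frac{\mu_j\rho_n^2}K .$$

It follows that

$$\xi_n^2\le\frac{\|Al_n\|^2}{\mu_j\rho_n^2}\le\xi_n^2+\delta,\qquad1+\xi_n^2\le\frac{q_n}{\rho_n^2}\le2+\xi_n^2 .$$

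The relaxation parameter that corresponds to our $\tau_n$ is $\Omega_n=\tau_n\|Al_n\|^2/q_n$. It satisfies

$$\frac{\xi_n^2}{2+\xi_n^2}\le\Omega_n\le\xi_n(\xi_n+Z)+(1+\Gamma)\delta .$$

By (4.4) and the choice of the constants,

$$z_n=Z\ \Longrightarrow\ \Omega_n\ge\omega_n,\qquad z_n=\zeta\ \Longrightarrow\ \Omega_n\le\omega_n.\tag{4.6}$$

*Step 3: a fixed point.* Put $\tilde\nu_n=\chi_n(R_0\|x_n-x_{n-1}\|)$. Define a self-map of $[\zeta,Z]^{\mathbb N}\times[0,\bar\nu]^{\mathbb N}$ by

$$z_n\mapsto P_{[\zeta,Z]}(z_n+\omega_n-\Omega_n),\qquad\nu_n\mapsto\min\{\bar\nu,\tilde\nu_n\}.$$

Each $x_n^i$ and $l_n^i$ is a continuous function of finitely many variables. For fixed $n$, both are $O(\mu_i^nw_i)$, uniformly in the variables. Moreover, $\sigma_i\ge p\log(\mu_i/\mu(p))$ whenever $n_i>p$, so the bound (4.2) decays faster than every power of $\mu_i$. Hence the series for $\|Al_n\|^2$, $q_n$, and $\|x_n-x_{n-1}\|^2$ converge uniformly. Since $q_n>0$, the map is continuous.

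Take a fixed point, by Lemma 2.3. If $\Omega_n<\omega_n$, then $z_n=Z$, and if $\Omega_n>\omega_n$, then $z_n=\zeta$. Both contradict (4.6). Thus $\Omega_n=\omega_n$, and $\tau_n$ is exactly the step of Algorithm 3.1.

*Step 4: the cap $\bar\nu$ is inactive.* Put $B_1=2+4K/(\kappa\zeta)$, and let $R_0\ge1$ be such that $\varepsilon_n/R_0\le\bar\nu\psi_n/B_1$ for all $n$. Then

$$\|l_n-x_n\|\le\tilde\nu_n\|x_n-x_{n-1}\|\le\bar\nu\psi_n/B_1\le\psi_n/2.\tag{4.7}$$

Let $D_n=\|x_{n+1}-x_n\|$. Since $\tau_n\mu_j>1$, the numbers $x_n^j$ and $x_{n+1}^j$ have opposite signs. Hence $D_n\ge|x_{n+1}^j|\ge\kappa\zeta\,l_n^0/\mu(n)$. Using (4.7) and $\psi_n+\tau_n\le2K/\mu(n)$, we find

$$D_n\ge x_{n+1}^0-x_n^0\ge\frac{\psi_n}2-(\psi_n+\tau_n)l_n^0\ge\frac{\psi_n}2-\frac{2K}{\kappa\zeta}D_n .$$

So $\psi_{n+1}\le\psi_n\le B_1D_n$, and (4.7) gives $\tilde\nu_{n+1}\le\bar\nu$. Thus $\nu_n=\tilde\nu_n$ for $n\ge2$. The value of $\nu_1$ has no effect, because $x_0=x_1$.

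After multiplication by $R_0$, the trajectory is therefore the one generated by Algorithm 3.1. Finally, (4.3) follows from Step 1 and (4.7). □

Write $\Psi(N,N')=\sum_{N\le n<N'}\psi_n$. Call a pair of integers $(N,N')$ *short* if $N<N'\le N^+$ and $\Psi(N,N')\le2$.

**Lemma 4.4.** *There exist $R_1\ge1$ and $c>0$, depending only on $m$ and the control parameters, such that the following hold.*

(i) *For any short pairs $(N_r,N_r')$ with $N_r\to\infty$, some problem in $\mathcal P(m,R_1)$ with $G=G_0$ satisfies $\langle x_{N_r'},e_0\rangle\ge c\,\Psi(N_r,N_r')$ for infinitely many $r$.*

(ii) *$\mathcal E_{N'}(R_1)\ge c\,\Psi(N,N')$ for all short pairs with $N$ sufficiently large.*

*Proof.* (i) For $n\in J_r=[N_r,N_r')$, let $\mu^{(r)}(n)$ be the largest power of $K$ not exceeding

$$\min\{m(n+L_{N_r}),\,1/\psi_n\}.$$

This is nondecreasing in $n$, and $\mu^{(r)}(N_r)\to\infty$. Passing to a subsequence, we may assume that

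$$N_1\ge2,\quad N_{r+1}>N_r',\quad\mu^{(1)}(N_1)\ge K^2,\quad\mu^{(r+1)}(N_{r+1})\ge\mu^{(r)}(N_r'-1)^2 .$$

Put $\mu(1)=K$, $\mu(n)=\mu^{(r)}(n)$ on $J_r$, and $\mu(n)=\mu(n-1)$ elsewhere. Then $\psi_n\mu(n)\le K$, so Lemma 4.3 applies.

We first verify $(A_3)$. Let $i\ge2$. Then $n_i\in J_r$ for some $r$; write $N=N_r$. Each term of $\sigma_i$ is at least $1$, and each term with $n<N$ is at least $\frac12\log\mu_i$. Hence

$$\sigma_i\ge\frac{n_i}2,\qquad\sigma_i\ge\frac N4\log\mu_i .$$

If $\mu_i\le m(N)$, then $\mu_i\le m(2\sigma_i)$. Otherwise, $L_N\le2N\log\mu_i\le8\sigma_i$, and $\mu_i\le m(n_i+L_N)$ by construction. In either case, $\mu_i\le m(10\sigma_i)$. By (2.1), for every $k\ge1$,

$$\mu_ie^{-\sigma_i/(2k)}\le m(k)\max\Big\{1,\ \sup_{t>0}(20t)^he^{-t/2}\Big\}=C\,m(k).$$

Now (4.2) gives $\mu_i^kw_i\le Z\mu_i^{-1/2}(C\,m(k))^k$. For $i=0,1$, we have $\mu_i^kw_i\le ZK^k$. Since $\sum_{i\ge1}1/\mu_i\le1$, Condition A holds with a constant $R_1$ that does not depend on the pairs.

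Next, (2.2) gives

$$\sum_{n\in J_r}\frac1{\mu(n)}\le K\sum_{n\in J_r}\Big(\frac1{m(n+L_{N_r})}+\psi_n\Big)\le4K .$$

Thus $\sum_{J_r}(\psi_n+\tau_n)\le2+4K(1+\Gamma)$. As $\psi_n\le\psi_1<1$ and $\tau_n\le1/2$, the product $\prod_{J_r}(1-\psi_n)(1-\tau_n)$ is bounded below by a positive constant. By (4.3), $\langle x_n,e_0\rangle$ is always positive. Iterating (4.3) over $J_r$ proves (i).

(ii) If the claim fails, choose violating pairs with $N_r\to\infty$ and apply (i). Truncate the starting point to the span of $e_0,\dots,e_p$. This gives a problem in $\mathcal P(m,R_1)$ with the matrix $\operatorname{diag}(\sqrt{\mu_0},\dots,\sqrt{\mu_p})$.

For fixed $n$, its $n$th iterate tends to $x_n$ as $p\to\infty$, in the graph norm of every power of $A$. This follows by induction on $n$, since $\chi_n$ is continuous and $l_n\ne0$. Hence $\mathcal E_n(R_1)\ge\|x_n\|$, which contradicts the choice of the pairs. □

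**Theorem 4.1.** *Let $m$ be a gauge, let Conditions B and C hold, and let $\{x_n\}$ be generated by Algorithm 3.1. The following are equivalent:*

(a) *$\Delta_N\to0$ as $N\to\infty$;*

(b) *for every $R$, $\|x_n-x^*\|\to0$ uniformly on $\mathcal P(m,R)$;*

(c) *for every $R$, $\mathcal E_n(R)\to0$;*

(d) *for every $R$ and every problem in $\mathcal P(m,R)$ with $G=G_0$, the sequence $\{x_n\}$ converges weakly to $x^*$.*

*The implication* (a) ⇒ (b) *does not need Condition C.*

*Proof.* Assume (a). Since $\sum\psi_n=\infty$, we have $N^+<\infty$ for all large $N$. Fix a large $N_1$ and put $N_{r+1}=N_r^+$. By (4.1) and Lemma 2.2, $d(x_{N_r})\to0$ uniformly on $\mathcal P(m,R)$. The first assertion of Lemma 4.2 extends this to all $n$, and Lemma 3.1 then gives (b). Clearly, (b) implies (c) and (d).

If (a) fails, there are $\epsilon\in(0,1)$ and $N_r\to\infty$ with $\Delta_{N_r}>\epsilon$. Let $N_r'$ be the least integer with $\Psi(N_r,N_r')>\epsilon$. These pairs are short. By Lemma 4.4, both (c) and (d) fail. □

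**Corollary 4.2.** *Let $m$ be a gauge, let Conditions B and C hold, and let $\psi_n\asymp n^{-\alpha}$ with $0<\alpha\le1$. Then* (a)–(d) *hold if and only if*

$$m(t)=o\big((t/\log t)^\alpha\big)\quad\text{as }t\to\infty.$$

*Proof.* Suppose that this condition holds. For large $N$, we have $2N+L_N\le2N\log N$, and $m(2N\log N)=o(N^\alpha)$. Hence $N^+-N\le\lceil m(2N\log N)\rceil$, and $\Delta_N\le\psi_N(N^+-N)\to0$.

Conversely, suppose that $\Delta_N\to0$. Since $\Delta_N\ge cN^{-\alpha}\min\{N^+-N,N\}$, it follows from (2.2) that $m(L_N)=o(N^\alpha)$. Suppose that $m(t)\ge\epsilon(t/\log t)^\alpha$ for some $\epsilon>0$ along a sequence $t\to\infty$, and put $N=\lceil2t/(\alpha\log t)\rceil$. For large $t$ in this sequence, (2.1) gives

$$m(N)\ge\big(N/(2t)\big)^hm(t)\ge t^{\alpha/2}.$$

Thus $L_N\ge t$, and $m(t)\le m(L_N)=o((t/\log t)^\alpha)$, a contradiction. □

**Corollary 4.3.** *Let Conditions B and C hold, and let $m(t)=et^\theta$ with $0<\theta\le1$.*

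(i) *Statements* (a)–(d) *hold if and only if $\sum_{N\le n\le N+(N\log N)^\theta}\psi_n\to0$.*

(ii) *If $\psi_n\asymp n^{-\alpha}$ with $\theta<\alpha\le1$, then, for every $R\ge R_1$,*

$$\mathcal E_n(R)\asymp n^{\theta-\alpha}(\log n)^\theta .$$

*Proof.* Put $L=N+L_N\asymp N\log N$. For $W=\lceil ML^\theta\rceil$ with $M>0$,

$$\sum_{j=0}^{W-1}\frac1{m(L+j)}\ge\frac1e\int_0^M\frac{ds}{(1+L^{\theta-1}s)^\theta}\ge\frac{\log(1+M)}e .$$

Together with (2.2), this shows that $N^+-N\asymp(N\log N)^\theta$. Since $\{\psi_n\}$ is nonincreasing, multiplying the length of a window starting at $N$ by a constant changes its sum by at most a constant factor. This proves (i).

In (ii), we have $\Delta_N\asymp\delta_N:=N^{\theta-\alpha}(\log N)^\theta$ and $N^+/N\to1$. So $\delta_{N^+}/\delta_N\to1$. Dividing (4.1) by $\delta_{N^+}$ shows that $d(x_{N_r})\le C\delta_{N_r}$ along $N_{r+1}=N_r^+$. Lemma 4.2 then gives $d(x_n)\le C\delta_n$ for all large $n$.

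For the lower bound, take $N=n-\lfloor c'(n\log n)^\theta\rfloor$ with $c'>0$ small. For large $n$, the pair $(N,n)$ is short and $\Psi(N,n)\asymp\delta_n$. Now apply Lemma 4.4(ii). □

**Remark 4.1.** These results relate to earlier work as follows.

(i) For the affine class, Theorem 4.1 identifies exactly when [1, Theorem 4.1] can be made uniform in $\|G\|$. The lower bound in Corollary 4.3(ii) is attained by diagonal matrices.

(ii) Quasi-analyticity suffices for conjugate gradients [4, 5], but not for (1.1) with given weights. What matters here is the series $\sum1/m(k)$ after a delay of $N\log m(N)$ terms.

(iii) The competition between $\psi_n$ and the step size appears in [6] for prescribed steps. Lemmas 4.2 and 4.3 control, from both sides, the steps that the method itself generates.

(iv) The idea of choosing the starting point to hold the Polyak step down is used in [7], for two eigenvalues and constant relaxation. Lemma 4.3 handles infinitely many eigenvalues, variable relaxation, inertia, and viscosity. Its Step 3 is the classical Poincaré–Miranda sign argument. The use of Hardy's inequality in Lemma 4.2 is modelled on that of Carleman's inequality in the theory of quasi-analytic classes.

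## 5. EXAMPLES

**Example 5.1.** Take the control parameters used in the experiments of [1]:

$$\psi_n=\frac1{2n+1},\quad\varepsilon_n=\frac1{(2n+1)^2},\quad\phi_n=0.8,\quad\nu=0.85,\quad s_n=\frac{n+1}{3n+5}.$$

Let $\nu_n$ be the largest admissible value. Our construction then has $\beta=1$, so $F_2(p,q)=\langle p,q-p\rangle$. The gauge $m(t)=et/\log(et)$ violates the condition of Corollary 4.2. By Lemma 4.4, there are a multiple $u$ of $\sin s$ and a sine series $x_0=x_1$ with

$$\|x_1^{(2k)}\|_{L^2}\le\big(Ck/\log(ek)\big)^k,\qquad k\ge1,$$

for which the iterates with $G=d/ds$ do not converge to the unique solution, even weakly. These bounds imply that $x_1$ extends to an entire function.

**Example 5.2.** Let $m(t)=et$, which corresponds to analytic vectors of $A$. Assume Conditions B and C, with

$$\psi_n\asymp\frac1{n(\log\log n)^p},\qquad p\ge0 .$$

The sum in Corollary 4.3(i) has order $(\log\log N)^{1-p}$. Hence Algorithm 3.1 converges on all affine closed-range problems with analytic data if and only if $p>1$.

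**Example 5.3.** The logarithm in Corollary 4.2 is caused by long steps. Replace $\tau_n$ by $\min\{\tau_n,1/m(n)\}$. We claim that, under Conditions A and B, the modified method converges whenever $\psi_nm(n)\to0$.

Lemma 3.1 remains valid, since shortening the step only decreases $\omega_n$ in its proof. Apply Lemma 4.1 with $k=2n$ and $\Lambda=M\,m(2n)$, where $M\ge1$. By (2.1), $m(2n)\le C^n$ and

$$\prod_{i<n}\max\{1,\tau_i\Lambda\}\le M^{n-1}\prod_{i\le n}(4n/i)^h\le M^{n-1}(4e)^{hn}.$$

So $T\le(C/M)^n\le e^{-n}$ for a suitable $M$. Thus either $d(l_n)<e^{-n}$ or $\tau_n\ge c/m(n)$. By (3.1),

$$d(x_{n+1})\le e^{-c/m(n)}d(x_n)+C\psi_n+e^{-n}.$$

Lemmas 2.2 and 3.1 give $x_n\to x^*$. In particular, the shortened steps solve the problem of Example 5.1.

## 6. CONCLUSION

For affine split equilibrium problems with closed range and a constant contraction, and under Conditions B and C, we found the exact condition under which method (1.1) converges uniformly in the operator norm. It couples the viscosity weights to the smoothness of the data, and it also decides convergence for unbounded operators. For Gevrey data and power weights, we obtained the exact order of the worst-case error. The lower bounds apply to the general problem of [1], which contains the bounded affine problems. The upper bounds are proved only in the affine case.
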